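# Undershrinkage of the Kernel LASSO Under a Gaussian Design

Claude

*Autonomous unpublished manuscript*

The kernel LASSO (KLASSO) selects and estimates the coefficient functions of a varying coefficient model. Its theory assumes a penalty large enough to remove the irrelevant predictors. We ask what it estimates when the penalty is too small and the predictors outnumber the observations in a smoothing window. We assume independent standard Gaussian predictors, finitely many nonzero Lipschitz coefficients, a common penalty, and a bandwidth $h\asymp n^{-\alpha}$ with $0<\alpha<2/3$. The dimension $d$ exceeds $nh$ by a power of $n$, and $\log d=n^{o(1)}$. At any fixed fraction in $[0,1)$ of an explicit critical penalty, KLASSO in effect changes its kernel from $K$ to a multiple of $K/(1+\tau K)$, with $\tau$ just large enough to make the penalty critical again. The relevant coefficients keep the mean squared error $O_p\{h^2+(nh)^{-1}\}$, even when the data are interpolated. We also find the number of selected predictors and the total error with exact constants. Both change behavior at $d\asymp nh^{1/2}$.

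KEY WORDS: Benign overfitting; Effective kernel; Group LASSO; Interpolation; Kernel smoothing; Model size; Varying coefficient model.

## 1. INTRODUCTION

Varying coefficient models let regression effects change with an index variable (Hastie and Tibshirani 1993). Wang and Xia (2009) proposed to fit them by KLASSO, which adds a group LASSO penalty (Yuan and Lin 2006) to a sum of local least squares criteria. Their number of predictors $d$ is fixed, so lowering the penalty leads back to the ordinary kernel estimator. Once $d$ exceeds the number of observations in a window, that estimator is no longer defined. KLASSO still exists at every positive penalty, and it is natural to ask where its path goes.

High-dimensional varying coefficient models have been studied by Klopp and Pensky (2015), Li, Ke, and Zhang (2015), and Lee and Mammen (2016), among others. Like the group LASSO theory of Lounici et al. (2011) and Obozinski, Wainwright, and Jordan (2011), these results use a penalty that dominates the noise. They do not describe the rest of the path.

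The closest work concerns interpolation in linear regression. Chinot, Löffler, and van de Geer (2022) bounded the error of the minimum group norm interpolator by a quantity of the order of the noise variance. Wang, Donhauser, and Yang (2022) proved that the minimum $\ell_1$ norm interpolator has the slowly vanishing error $\sigma^2/\log(d/n)$, and Donhauser et al. (2022) obtained polynomial rates for $\ell_p$ norms with $1<p<2$. It is known that many irrelevant predictors can act as a regularizer (Kobak, Lomond, and Sanchez 2020; Koehler et al. 2021). Exact results often rest on Gaussian min–max comparisons, and the matrix version of Ghane, Malik, and Hassibi (2026) treats the group LASSO with a fixed number of responses. KLASSO couples $n$ regressions on overlapping samples, and none of these results applies to it.

In this article we describe KLASSO below its critical penalty, for independent Gaussian predictors and under the rate conditions of Section 3.1. First, the relevant coefficients behave as if they had been fitted on the true model with a flatter kernel. For $h\asymp n^{-1/3}$ they attain the optimal rate for Lipschitz functions, including at the interpolating end of the path. Second, KLASSO keeps almost every predictor when $d=o(nh^{1/2})$, and about $nh^{1/2}$ of them, up to a logarithmic factor, when $d$ is larger. Third, the total error vanishes at a polynomial rate. The last two results come with exact constants.

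Section 2 defines the estimator and its effective kernel. Section 3 states the theorems, Section 4 evaluates them in examples, and Section 5 lists open questions. The Appendixes contain the proofs.

## 2. THE METHODOLOGY

### 2.1 Model and Notations

We observe independent copies $(X_i,Y_i,Z_i)$, $1\le i\le n$, from
$$Y_i=X_i^\top\beta_0(Z_i)+e_i,$$
with $X_i\in\mathbb R^d$ and $Z_i\in[0,1]$. Only the first $d_0\ge0$ components of $\beta_0$ may be nonzero, and the subscript $a$ denotes restriction to them. A matrix $B\in\mathbb R^{n\times d}$ has rows $\beta_t^\top$ and columns $b_j$. The matrix $B_0$ has rows $\beta_0(Z_t)^\top$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm.

### 2.2 KLASSO and Its Critical Penalty

Let $K_h=K(\cdot/h)/h$. With a common penalty $\lambda>0$, the KLASSO estimate $\hat B$ minimizes
$$Q_\lambda(B)=\sum_{t=1}^n\sum_{i=1}^n(Y_i-X_i^\top\beta_t)^2K_h(Z_t-Z_i)+\lambda\sum_{j=1}^d\|b_j\|.\tag{1}$$
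For $\lambda=0$, we let $\hat B$ minimize $\sum_j\|b_j\|$ subject to $Q_0(B)=0$. This end point of the path interpolates the data in every window. All results apply to every minimizer. The model size is $df_\lambda=\#\{j:\hat b_j\ne0\}$.

Let $f$ be the density of $Z_i$ and $\sigma^2(z)=E(e_i^2\mid Z_i=z)$. Put $\mu_2=\int\sigma^2f^2$, $\mu_3=\int\sigma^2f^3$, and $\mu_4=\int\sigma^4f^4$. The *critical penalty* of a kernel $K$ is
$$\lambda^*(K)=2nh^{-1/2}\Big(\mu_2\int K^2\Big)^{1/2}.\tag{2}$$
Its order is that of the gradient in (A.7) of Wang and Xia (2009).

### 2.3 The Effective Kernel

For $0<\tau<\infty$ define
$$L_\tau=\frac{\tau K}{1+\tau K},\qquad L_\infty=1\{K>0\}.$$
Suppose that $\lambda/\lambda^*(K)\to\kappa\in[0,1)$. Let $\tau$ be the unique solution of
$$\int\Big(\frac K{1+\tau K}\Big)^2=\kappa^2\int K^2,\tag{3}$$
with $\tau=\infty$ if $\kappa=0$. We call $L=L_\tau$ the *effective kernel*.

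The following heuristic explains this definition. KLASSO is a local ridge estimator with data-dependent ridge parameters $1/\gamma_j$. Profiling out the irrelevant predictors adds $\sum_j\gamma_jx_jx_j^\top$ to the matrix of inverse kernel weights, where $x_j$ is the $j$th design column. If very many predictors share the fit, this sum is close to $\tau I$ within each window, and $1/K$ becomes $1/K+\tau$. The same transformation of weights is familiar from sample covariance matrices (Silverstein and Bai 1995). The difficulty here is that the $\gamma_j$ are chosen by the data.

## 3. THEORETICAL PROPERTIES

### 3.1 Technical Conditions

(C1) $X_i\sim N(0,I_d)$ is independent of $(Z_i,e_i)$.

(C2) $e_i=\sigma(Z_i)\varepsilon_i$, where $\varepsilon_i$ is independent of $Z_i$ and has a fixed sub-Gaussian law with mean 0 and variance 1. The functions $f$ and $\sigma$ are continuous and positive on $[0,1]$.

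(C3) $K$ is a bounded symmetric density that is nonincreasing on $[0,\infty)$, positive on $(-1,1)$, and zero outside $[-1,1]$.

(C4) $d_0$ is fixed, and $\beta_{01},\dots,\beta_{0d_0}$ are fixed Lipschitz functions.

(C5) $h\asymp n^{-\alpha}$ with $0<\alpha<2/3$, $d\ge n^{1+c}h$ for some $c>0$, and $\log d=n^{o(1)}$.

(C6) $\lambda$ is nonrandom and $\lambda/\lambda^*(K)\to\kappa\in[0,\infty)$.

### 3.2 Model Size and Total Error

For $G\sim N(0,1)$, let $\psi_0(x)=P(G>x)$ and $\psi_k(x)=E(G-x)_+^k$ for $k\geq1$. When $\kappa<1$, define $N$ and $\xi$ by
$$N=n(2h)^{1/2}\,\frac{\mu_3\int L\int L^2}{\{\mu_4\int(L*L)^2\}^{1/2}},\qquad \psi_1(\xi)=\frac Nd,\tag{4}$$
where $*$ denotes convolution.

**Theorem 1—Model Size.** Assume (C1)–(C6). If $\kappa>1$, then $P(\hat b_j=0\text{ for all }j>d_0)\to1$. If $\kappa<1$, then
$$df_\lambda=\{1+o_p(1)\}\,d\,\psi_0(\xi).$$

The first assertion is of a standard kind. We include it to show that (2) is the exact boundary. Below that boundary the selected model is much larger than a window, yet the estimator remains consistent.

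**Theorem 2—Total Error.** Assume (C1)–(C6) with $\kappa<1$. Then
$$\frac1n\|\hat B-B_0\|^2=\{1+o_p(1)\}\,\frac{nh\,\mu_2\int L^2}{N}\,\frac{\psi_2(\xi)}{\psi_1(\xi)}.$$
Moreover, $\max_jn^{-1}\|\hat b_j-b_{0j}\|^2=o_p(h^{1/2}+nh/d)$.

*Remark 1.* If $d/N\to0$, then $df_\lambda\sim d$ and the error is asymptotic to $nh\mu_2\int L^2/d$. If $d/N\to\infty$, then $\xi\sim\{2\log(d/N)\}^{1/2}$, $df_\lambda\sim N\xi$, and the error has order $\{h/\log(d/N)\}^{1/2}$. In both regimes, additional irrelevant predictors reduce the error.

### 3.3 The Relevant Coefficients

Let $B^\circ\in\mathbb R^{n\times d_0}$ minimize (1) with only the first $d_0$ predictors, with kernel $L$, and with penalty $\lambda^*(L)$. For $\kappa>0$, this is the true-model fit with kernel $K/(1+\tau K)$ and penalty $\kappa\lambda^*(K)$.

**Theorem 3—Effective Kernel.** Assume (C1)–(C6) with $\kappa<1$. Then
$$\frac1n\|\hat B_a-B^\circ\|^2=o_p\Big(h^2+\frac1{nh}\Big),\qquad\frac1n\|\hat B_a-B_{0a}\|^2=O_p\Big(h^2+\frac1{nh}\Big).$$

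Thus almost all of the error in Theorem 2 lies on the irrelevant predictors. For $h\asymp n^{-1/3}$, the relevant coefficients attain the optimal Lipschitz rate $n^{-2/3}$ (Stone 1982).

*Remark 2.* Suppose also that $E\beta_{0j}^2(Z_i)>0$ for $j\le d_0$. By Theorem 2, the set $\{j:n^{-1}\|\hat b_j\|^2>h^{1/2}+nh/d\}$ is the true model with probability tending to one. With $\lambda=0$, this rule needs neither a shrinkage parameter nor a variance estimate.

## 4. EXAMPLES

Let the index be uniform, let $\sigma$ be constant, and suppose $d/(nh^{1/2})\to\infty$.

*The end of the path.* At $\lambda=0$, $L$ is the indicator of the window for every $K$. Then $\int(L*L)^2=16/3$ and $N=n(6h)^{1/2}$, so
$$df_0\sim n\{12h\log(d/N)\}^{1/2},\qquad\frac1n\|\hat B-B_0\|^2\sim\sigma^2\Big\{\frac{4h}{3\log(d/N)}\Big\}^{1/2}.\tag{5}$$

*The uniform kernel.* Here (3) gives $L=(1-\kappa)L_\infty$, and both expressions in (5) are multiplied by $1-\kappa$. The estimate $B^\circ$ does not depend on $\kappa$. To the accuracy of Theorem 3, the relevant coefficients stop moving once $\lambda$ falls below its critical value.

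*The Epanechnikov kernel.* Here $L(u)\propto(1-u^2)/\{1+0.75\tau(1-u^2)\}$ on $(-1,1)$. As $\kappa$ falls from 1 to 0, the effective kernel changes from Epanechnikov to uniform.

## 5. CONCLUDING REMARKS

Under our conditions, a penalty below the critical value acts on the relevant coefficients through the shape of the kernel. The proofs do not cover correlated predictors, an intercept, adaptive weights, data-driven penalties, or the case $\kappa=1$. The remainder in Theorem 3 is suited to Lipschitz coefficients. For smoother coefficients and $\alpha<1/3$, it may exceed the error of $B^\circ$ itself. Finally, the results are asymptotic, and we have not assessed their accuracy at moderate sample sizes.

## APPENDIX A: FIVE LEMMAS

Put $m=nh$, $\ell=\log d$, $\varrho=h^{1/2}+m/d$, and $g=\lceil m\varrho^{1/4}\rceil$. The positive constants $c,C$ may change between occurrences. We write $u\lesssim v$ for $u\le C\ell^Cv$ and $u\ll v$ for $|u|\le n^{-c}v$. The symbol $\epsilon$ denotes any quantity $\ll1$. By (C5),
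$$\ell^C\epsilon\ll1,\qquad\varrho\ll1,\qquad h\ll\varrho,\qquad1/m\ll\varrho.$$
Random inequalities hold with probability tending to one, simultaneously over the indices in them.

We use two standard Gaussian bounds (Laurent and Massart 2000; Vershynin 2012). For a standard Gaussian vector $x$, a fixed matrix $H$, and a $p\times k$ standard Gaussian matrix $\Gamma$, each of the following fails with probability at most $2e^{-u}$:
$$|x^\top Hx-\operatorname{tr}H|\le C(u^{1/2}\|H\|+u\|H\|_{op}),\tag{A.1}$$
$$\|\Gamma\Gamma^\top-kI\|_{op}\le C[\{k(p+u)\}^{1/2}+p+u].\tag{A.2}$$

Let $I_t=\{i:K_h(Z_t-Z_i)>0\}$. Let $\mathbf X_t,\mathbf y_t,\mathbf e_t,x_{jt}$ be the design, response, noise, and $j$th design column restricted to $I_t$. A *band matrix* is an $n\times n$ matrix $U$ whose row $u_t$ is supported on $I_t$. Set $\delta_t=\mathbf y_t-\mathbf X_t\beta_0(Z_t)-\mathbf e_t$, and let $\delta$ be the band matrix with these rows.

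Assume $\kappa<1$. Put $\Lambda^2(\tau')=\sum_{t,i}L_{\tau'}^2\{(Z_t-Z_i)/h\}e_i^2$. Define $\tau_n$ by $\Lambda(\tau_n)=\tau_nh\lambda/2$, with $\tau_n=\infty$ if $\lambda=0$, and write $\Lambda=\Lambda(\tau_n)$. Let $L_t$ be diagonal with entries $L_{\tau_n}\{(Z_t-Z_i)/h\}$, $i\in I_t$, and let $V_t=L_t^{-1}-I$.

**From now on, divide responses, errors, and coefficients by $\Lambda$.** Then $\hat B$ minimizes
$$\mathcal G(B)=\sum_t(\mathbf y_t-\mathbf X_t\beta_t)^\top V_t^{-1}(\mathbf y_t-\mathbf X_t\beta_t)+2\sum_j\|b_j\|.$$
When $V_t=0$, the quadratic term is read as an interpolation constraint. Let $\mathcal Q$ be the same function with $\mathbf e_t$ in place of $\mathbf y_t$.

Let $R$ be the band matrix with rows $r_t=L_t\mathbf e_t$, so that $\|R\|=1$. Define
$$A=\sum_tr_t^\top\mathbf e_t,\quad M=\sum_t\|r_t\|^2\operatorname{tr}L_t,\quad\omega=2^{1/2}\|R^\top R\|,\quad\zeta_j=\frac{\|Rx_j\|^2-1}{\omega}.$$
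The first three lemmas are proved in Appendix C.

**Lemma A.1.** We have $\tau_n\to_p\tau$, $\Lambda^2\sim n^2h\mu_2\int L^2$, $M\asymp m$, $\omega\asymp h^{1/2}$, and $N_n:=2M/\omega\sim N$. Moreover, $|I_t|\le Cm$, $\operatorname{tr}L_t\ge cm$, $\|\mathbf e_t\|^2\le C/n$, and $\sum_tr_t^\top L_tr_t\ge c$. The indices $t$ can be split into at most $Cm$ classes, each with pairwise disjoint windows.

We condition on $(Z_i,e_i)_{i\le n}$. The $\zeta_j$ are then iid with mean 0 and variance 1, and $\max_j|\zeta_j|\lesssim1$. Also $1\le A\le C$, and $\|\delta\|=O_p(h)$ by (C4). Each observation lies in at most $Cm$ windows, so band matrices satisfy
$$\|U\|_{op}^2\le Cm\max_t\|u_t\|^2.\quad\text{In particular, }\|R\|_{op}^2\le Ch.\tag{A.3}$$

For $\nu\in\mathbb R^d$, put $E_t(\nu)=\sum_j\nu_j(x_{jt}x_{jt}^\top-I)$ and $v_t(\nu)=L_t^{1/2}E_t(\nu)r_t$. For a set $\mathcal S$ of predictors, let $P_t$ project onto the column space of $L_t^{1/2}\mathbf X_{t\mathcal S}$.

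**Lemma A.2.** The following hold for all $\nu$ and all $\mathcal S$ with $|\mathcal S|\le3g$.

(a) For $p\in\{2,3,\infty\}$, $\{n^{-1}\sum_t\|E_t(\nu)\|_{op}^p\}^{1/p}\lesssim m\|\nu\|_\infty+m^{1/2}\|\nu\|+h^{1/p}\|\nu\|_1$.

(b) If $\nu$ vanishes on $\mathcal S$, then $\{\sum_t\|P_tv_t(\nu)\|^2\}^{1/2}\lesssim g\|\nu\|_\infty+g^{1/2}\|\nu\|+h^{1/2}\|\nu\|_1$.

(c) $\sum_t\|v_t(\nu)\|^2-M\|\nu\|^2\ll m\|\nu\|^2+\varrho\|\nu\|_1^2$.

(d) $\|\mathbf X_{t\mathcal S}^\top L_t\mathbf X_{t\mathcal S}-(\operatorname{tr}L_t)I\|_{op}\ll m$, $\ \sum_t\|P_tL_t^{1/2}r_t\|^2\ll1$, and $|\sum_tv_t(\nu)^\top L_t^{1/2}r_t|\lesssim h^{1/2}\|\nu\|_1$.

Define $\xi_n$ by $dE(\zeta_1-\xi_n)_+=N_n$, and put
$$\pi_j^*=(\zeta_j-\xi_n)_+/N_n,\qquad\bar\pi=\frac{\psi_2(\xi)}{N\psi_1(\xi)},\qquad q=A+1-\omega\xi_n-M\|\pi^*\|^2.$$
For $\pi\ge0$, let $D_t(\pi)=\sum_j\pi_jx_{jt}x_{jt}^\top-I$ and $\Sigma_t(\pi)=L_t^{-1}+D_t(\pi)$.

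**Lemma A.3.** We have $\omega|\xi_n|\lesssim\varrho\lesssim\omega(1+|\xi_n|)$ and $\varrho/m\lesssim\bar\pi\lesssim\varrho/m$. Furthermore,
$$\|\pi^*\|_\infty\lesssim\varrho/m,\quad(\|\pi^*\|_1-1)^2\ll\varrho,\quad\|\pi^*\|^2\sim\bar\pi,\quad\|D_t(\pi^*)\|_{op}\lesssim\varrho^{1/2}.$$
The support of $\pi^*$ has size $\{1+o_p(1)\}d\psi_0(\xi)$, and $n^c\le d\psi_0(\xi)\lesssim m/\varrho$. For small fixed $\theta>0$, at least a fraction $1-C\theta-o_p(1)$ of this support has $\pi_j^*>\theta\bar\pi$. Finally, $P\{\zeta_1\ge\xi_n-\epsilon(1+|\xi_n|)\}\sim\psi_0(\xi)$.

The next lemma shows that $\pi^*$ describes the column norms of the estimation error.

**Lemma A.4.** Let $\hat\pi_j=\|\hat b_j-b_{0j}\|$. Then $m\|\hat\pi-\pi^*\|^2\ll\varrho$, $\ \|\hat\pi\|_1-1\ll1$, and $\mathcal G(\hat B)\ge q+2\sum_j\|b_{0j}\|-\epsilon\varrho$.

*Proof. Step 1: an upper bound.* Let $\pi$ be $\pi^*$, or $\pi^*$ with one coordinate set to zero, and put $s=\|\pi\|_1$. Deleting a coordinate changes $D_t$ by $\lesssim\varrho$. Hence in either case $\|D_t\|_{op}\lesssim\varrho^{1/2}$ and $(s-1)^2\ll\varrho$. The definition of $\pi^*$ gives
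$$\sum_tr_t^\top D_tr_t=s-1+\omega\sum_j\pi_j\zeta_j=s-1+\omega\xi_n+2M\|\pi^*\|^2+\epsilon\varrho.\tag{A.4}$$
The matrix $\Sigma_t$ lies between $(1\pm\|D_t\|_{op})L_t^{-1}$, and $L_t^{1/2}D_tr_t=v_t(\pi)+(s-1)L_t^{1/2}r_t$. Lemma A.2(c) therefore gives
$$\sum_tr_t^\top D_t\Sigma_t^{-1}D_tr_t=M\|\pi^*\|^2+\epsilon\varrho.\tag{A.5}$$
Let $R^*$ have rows $r_t^*=\Sigma_t^{-1}\mathbf e_t=r_t-\Sigma_t^{-1}D_tr_t$. Then
$$F(\pi):=s+\sum_t\mathbf e_t^\top\Sigma_t^{-1}\mathbf e_t=s+A-\sum_tr_t^\top D_tr_t+\sum_tr_t^\top D_t\Sigma_t^{-1}D_tr_t=q+\epsilon\varrho.\tag{A.6}$$

Take $\pi=\pi^*$ and $b_j^*=\pi_j^*R^*x_j$. The residuals of $B^*$ are $V_tr_t^*$, and $2\|b_j^*\|\le\pi_j^*(1+\|R^*x_j\|^2)$. Thus $\mathcal Q(B^*)\le F(\pi^*)$ and $\|B^*\|^2\le\|\pi^*\|_\infty F(\pi^*)\lesssim\varrho/m$. Choose $C_0$ so that the interior of
$$\mathcal D=\{B:m\|B\|^2\le\ell^{C_0}\varrho\}$$
contains $B^*$ and every $B$ with $\|B\|\le2\|\pi^*\|$.

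*Step 2: a lower bound.* Let $B\in\mathcal D$ satisfy $\mathcal Q(B)\le q+\varrho$. Now put $\pi_j=\|b_j\|$ and $s=\|\pi\|_1$. For every band matrix $U$ and vector $y$,
$$y^\top V_t^{-1}y\ge2u_t^\top y-u_t^\top V_tu_t,\qquad2\|b_j\|-2b_j^\top Ux_j\ge\pi_j(1-\|Ux_j\|^2).\tag{A.7}$$
Apply these with $U=\theta R$ and maximize over $\theta$. With $\chi=s-1+\omega\sum_j\pi_j\zeta_j$, we obtain
$$\mathcal Q(B)\ge A+1-\omega\sum_j\pi_j\zeta_j+\frac{\chi^2}{A+\chi}.$$
Since $|\omega\sum_j\pi_j\zeta_j|\lesssim h^{1/2}s$ and $|q-A-1|\lesssim\varrho$, it follows that $|s-1|\lesssim\varrho^{1/2}$.

Let $\mathcal S$ index the $g$ largest $\pi_j$, and let $\pi'$ be $\pi$ with these entries set to zero. Then $\|\pi'\|_\infty\le g^{-1/2}\|\pi\|$. Also $\|\pi-\pi'\|_1\le g^{1/2}\|\pi\|$, so $|\|\pi'\|_1-1|\lesssim\varrho^{1/2}$. Put
$$k_t=\|D_t(\pi')\|_{op},\qquad a_t=L_t^{1/2}D_t(\pi')r_t,\qquad y_t=L_t^{1/2}\mathbf X_{t\mathcal S}\beta_{t\mathcal S}.$$
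Use (A.7) with $u_t=r_t-L_t^{1/2}(a_t+y_t)/(1+k_t)$ for the loss and for $j\notin\mathcal S$. For $j\in\mathcal S$, use its second inequality with $R$ in place of $U$. Since $\Sigma_t(\pi')\preceq(1+k_t)L_t^{-1}$, this yields
$$\mathcal Q(B)\ge A+1-\omega\sum_j\pi_j\zeta_j+\sum_t\frac{\|a_t+y_t\|^2}{1+k_t}.\tag{A.8}$$

We have $\|a_t+y_t\|^2\ge\|a_t\|^2-2\|P_ta_t\|^2+\|y_t\|^2/2$ and $\|a_t\|^2\le Ck_t^2/n$. Lemma A.2(a) gives
$$\max_tk_t\lesssim1,\qquad n^{-1}\sum_tk_t^3\lesssim\varrho^{9/8}+h\ll\varrho.$$
Parts (b)–(d) give
$$\sum_t\|a_t\|^2\ge M\|\pi'\|^2-\epsilon\varrho,\qquad\sum_t\|P_ta_t\|^2\ll\varrho,\qquad\sum_t\|y_t\|^2\ge cm\|\pi-\pi'\|^2.$$
Using $(1+k_t)^{-1}\geq1-k_t$ on the terms $\|a_t\|^2$, we see that the last sum in (A.8) is at least $M\|\pi'\|^2+\ell^{-C}m\|\pi-\pi'\|^2-\epsilon\varrho$. On the other hand,
$$\omega\sum_j\pi_j\zeta_j\le\omega\xi_ns+2M\pi^\top\pi^*\le\omega\xi_n+2M\pi'^\top\pi^*+\epsilon\varrho.$$
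Completing the square gives
$$\mathcal Q(B)\ge q+\ell^{-C}m\|\pi-\pi^*\|^2-\epsilon\varrho.\tag{A.9}$$

*Step 3: restoring the signal.* By (A.2), $\mathbf X_t\mathbf X_t^\top\succeq(d/2)I$. Let the $t$th row of $H$ be the shortest solution $\beta$ of $\mathbf X_t\beta=\delta_t$. Then $\|H\|^2\le2\|\delta\|^2/d$, and the column norms of $H$ sum to at most $2\|\delta\|$. The convex function $\tilde{\mathcal G}(B)=\mathcal G(B_0+H+B)-2\sum_j\|b_{0j}\|$ has the same loss term as $\mathcal Q$. On $\mathcal D$, their penalties differ by at most $4\|\delta\|+4\sum_{j\le d_0}\|b_j\|\ll\varrho$.

Consider the convex set $\{B:\tilde{\mathcal G}(B)\le\tilde{\mathcal G}(B^*)\}$. By (A.6) and (A.9), its points in $\mathcal D$ satisfy $m\|\pi-\pi^*\|^2\ll\varrho$, so they are interior to $\mathcal D$. The set contains $B^*$ and misses the boundary of $\mathcal D$. It therefore lies in $\mathcal D$. Since it contains $\hat B-B_0-H$, Step 2 and the bounds on $H$ give all three claims. ∎

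Put $\mathcal H(U)=\sum_t(2u_t^\top\mathbf y_t-u_t^\top V_tu_t)$. The dual problem maximizes $\mathcal H$ over band matrices with $\|Ux_j\|\le1$ for all $j$. Its feasible set is compact and has $0$ as a strictly feasible point. Hence its value is $\mathcal G(\hat B)$, and every maximizer $\hat R$ satisfies
$$V_t\hat r_t+\mathbf X_t\hat\beta_t=\mathbf y_t,\qquad\hat b_j=\|\hat b_j\|\hat Rx_j.\tag{A.10}$$

**Lemma A.5.** Let $R'$ solve the dual problem, possibly with one constraint $j>d_0$ removed. Then $R'=R+U_1+U_2$, where the rows of $U_1$ have squared norm $\lesssim\varrho/n$ and $\|U_2\|^2\ll\varrho$. Moreover,
$$\|R'\|^2\le1-\omega\xi_n+\epsilon\varrho,\qquad\|R'^\top R'-R^\top R\|\ll\varrho.\tag{A.11}$$

*Proof.* Use the notation of Step 1 above, setting to zero the coordinate of $\pi^*$ that belongs to the removed constraint. Feasibility gives
$$\|R'\|^2+\sum_tr_t'^\top D_tr_t'=\sum_j\pi_j\|R'x_j\|^2\le s.\tag{A.12}$$
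In particular, $\|R'\|\le2$. Substitute $\mathbf y_t=\mathbf e_t+\delta_t+\mathbf X_t\beta_0(Z_t)$ in $\mathcal H(R')\ge\mathcal G(\hat B)$. By Lemma A.4, the constraints for $j\le d_0$, and (A.12),
$$q-\epsilon\varrho\le\sum_t(2r_t'^\top\mathbf e_t-r_t'^\top V_tr_t')\le F(\pi)-\sum_t(r_t'-r_t^*)^\top\Sigma_t(r_t'-r_t^*).$$
Since $\Sigma_t\succeq I/2$, (A.6) gives the decomposition with $U_1=R^*-R$ and $U_2=R'-R^*$.

Now expand $\sum_tr_t'^\top D_tr_t'$ around $R$. The leading term is (A.4). The cross term with $U_1$ is $-2$ times (A.5). All other terms are $\ll\varrho$. The sum is thus $s-1+\omega\xi_n+\epsilon\varrho$, and (A.12) gives the first part of (A.11). The second part follows because $\|R'-R\|\lesssim\varrho^{1/2}$, while $\|R\|_{op}+\|R'-R\|_{op}\ll\varrho^{1/2}$ by (A.3). ∎

## APPENDIX B: PROOFS OF THEOREMS

### B.1 Proof of Theorem 1

*Case 1: $\kappa<1$.* Fix a small $\theta>0$. By Lemma A.4, the number of $j$ with $\pi_j^*>\theta\bar\pi$ and $\hat\pi_j=0$ is at most $\|\hat\pi-\pi^*\|^2/(\theta\bar\pi)^2=o_p(1/\bar\pi)$. The Cauchy–Schwarz inequality gives $1/\bar\pi\le d\psi_0(\xi)$. Using Lemma A.3 and letting $\theta\downarrow0$, we get
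$$df_\lambda\ge\{1-o_p(1)\}d\psi_0(\xi).\tag{B.1}$$

For $j>d_0$, let $R^{(j)}$ be the minimum norm dual solution without constraint $j$. It is independent of $x_j$. If $\|R^{(j)}x_j\|<1$, then it solves the full dual problem, and (A.10) forces $\hat b_j=0$.

Let $\Omega_j$ be the event that $R^{(j)}$ satisfies (A.11), with one fixed, sufficiently small exponent $c$. This event does not involve $x_j$, and $P(\cap_j\Omega_j)\to1$ by Lemma A.5. Apply (A.1) to $R^{(j)\top}R^{(j)}-R^\top R$. On $\Omega_j$, outside an event of conditional probability $d^{-2}$,
$$\|R^{(j)}x_j\|^2\le1+\omega(\zeta_j-\xi_n)+\epsilon\varrho.$$
Let $T$ count the $j>d_0$ for which $\Omega_j$ holds and $\|R^{(j)}x_j\|\ge1$. Lemma A.3 gives $ET\le\{1+o(1)\}d\psi_0(\xi)$, and $df_\lambda\le T+d_0$ on $\cap_j\Omega_j$. A nonnegative variable that is at least $1-o_p(1)$ and has mean at most $1+o(1)$ tends to 1 in probability. By (B.1), this applies to $(T+d_0)/\{d\psi_0(\xi)\}$, which proves the claim.

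*Case 2: $\kappa>1$.* Work in the original units, and let $W_t$ be diagonal with entries $K\{(Z_t-Z_i)/h\}$. Let $\check B$ minimize (1) using only the first $d_0$ predictors. Let $\check R$ and $R_K$ have rows $W_t(\mathbf y_t-\mathbf X_{ta}\check\beta_t)$ and $W_t\mathbf e_t$, respectively. The argument for Lemma A.1 gives $\|R_K\|\sim h\lambda^*(K)/2\asymp(nm)^{1/2}$ and $\|R_K\|_{op}\le Cm$.

The eigenvalues of $\mathbf X_{ta}^\top W_t\mathbf X_{ta}$ have order $m$, and $\|\check Rx_j\|\le h\lambda/2$ for $j\le d_0$. Hence $m^2\|\check B-B_{0a}\|^2=O_p(nm+m\|\delta\|^2)$, where now $\|\delta\|^2=O_p(nmh^2)$. It follows that $\|\check R-R_K\|^2\ll nm$. Since $\check R$ is independent of the irrelevant columns, (A.1) gives
$$\max_{j>d_0}\|\check Rx_j\|=\{1+o_p(1)\}h\lambda^*(K)/2<h\lambda/2.$$
Thus $\check R$ is dual optimal with these constraints strict, and every minimizer vanishes on the irrelevant columns. ∎

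### B.2 Proof of Theorem 2

In the original units, the error is $\Lambda^2\|\hat\pi\|^2/n$. Lemmas A.3 and A.4 give $\|\hat\pi\|^2\sim\bar\pi$, and Lemma A.1 gives $\Lambda^2/n\sim nh\mu_2\int L^2$. The last assertion follows from $m\|\hat\pi\|_\infty^2\le2m\|\hat\pi-\pi^*\|^2+2m\|\pi^*\|_\infty^2\ll\varrho$. ∎

### B.3 Proof of Theorem 3

We compare KLASSO with an exact fit to pure noise. Let $\tilde B$ minimize $\mathcal Q$ with its first $d_0$ columns fixed at zero. Let $\tilde R$ be the corresponding minimum norm dual solution, which is independent of the relevant predictors. This problem is an instance of our model with $d-d_0$ predictors and $\beta_0=0$, so Theorem 1 and Lemma A.5 apply to it.

Put $U=\hat R-\tilde R$, and let $\eta$ be the band matrix with rows $\eta_t=\delta_t-\mathbf X_{ta}\{\hat\beta_{ta}-\beta_{0a}(Z_t)\}$. Let $\nu_j=\|\hat b_j\|-\|\tilde b_j\|$ for $j>d_0$, and $\nu_j=0$ otherwise. By Theorem 1 and Lemma A.3, the support of $\nu$ has size $\lesssim m/\varrho$. Hence
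$$\varrho\|\nu\|_1^2\lesssim m\|\nu\|^2.\tag{B.2}$$
Let $\mathcal S$ consist of $\{1,\dots,d_0\}$, the indices of the $g$ largest $|\nu_j|$, and those of the $g$ largest $\hat\pi_j$. A prime now means that the coordinates in $\mathcal S$ are set to zero.

*Step 1: the dual difference.* Lemmas A.3 and A.4 give $m\|\hat\pi'-\pi^*\|_\infty+m^{1/2}\|\hat\pi'-\pi^*\|\ll1$. They also give
$$\|(\pi^*-\hat\pi')_+\|_1\le|\operatorname{supp}\pi^*|^{1/2}\|\pi^*-\hat\pi\|+3g\|\pi^*\|_\infty\ll1.$$
Since $\|\hat\pi'\|_1\le\|\pi^*\|_1+\epsilon$, we get $\|\hat\pi'-\pi^*\|_1\ll1$. Lemma A.2(a) with $p=\infty$ then shows that $\max_t\|D_t(\hat\pi')\|_{op}\ll1$.

Subtract the two versions of (A.10) and take inner products with $U$:
$$\sum_tu_t^\top V_tu_t+\sum_{j>d_0}(\hat b_j-\tilde b_j)^\top Ux_j=\sum_tu_t^\top\eta_t.$$
Dual feasibility and (A.10) imply $\hat b_j^\top Ux_j\ge\hat\pi_j\|Ux_j\|^2/2$ and $-\tilde b_j^\top Ux_j\ge0$. The left side is therefore at least $\sum_tu_t^\top V_tu_t+\|U\|^2/4$. This gives
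$$\|U\|^2\le\sum_tu_t^\top L_t^{-1}u_t\le C\|\eta\|^2.\tag{B.3}$$

*Step 2: the change in the column norms.* For $j\notin\mathcal S$, we have $\hat b_j-\tilde b_j=\hat\pi_jUx_j+\nu_j\tilde Rx_j$. Let $\gamma$ be the restriction of $\hat B-B_0-\tilde B$ to the columns in $\mathcal S$, and let $\bar\nu=\sum_j\nu_j'$. The difference of the equations (A.10) becomes
$$L_t^{-1}u_t+\bar\nu r_t+E_t(\nu')r_t+\mathbf X_{t\mathcal S}\gamma_t+w_t=\delta_t,\tag{B.4}$$
where $w_t=D_t(\hat\pi')u_t+\{\bar\nu I+E_t(\nu')\}(\tilde r_t-r_t)$.

Put $\Theta^2=\bar\nu^2+m\|\nu'\|^2+m\|\gamma\|^2$, and note that $m\|\nu\|^2\le\Theta^2$. By Lemma A.2(a), (B.2), and $\|\nu'\|_\infty\le g^{-1/2}\|\nu\|$,
$$n^{-1}\sum_t\|E_t(\nu')\|_{op}^2\lesssim\varrho^{-1/4}\Theta^2,\qquad\max_t\|E_t(\nu')\|_{op}^2\lesssim\varrho^{-1}\Theta^2.$$
Write $\tilde R-R=U_1+U_2$ as in Lemma A.5. Use the first bound for $U_1$ and the second for $U_2$. Together with (B.3), this gives $\|w\|\ll\|\eta\|+\Theta$.

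Consider the three band matrices with rows $\bar\nu L_t^{1/2}r_t$, $v_t(\nu')$, and $L_t^{1/2}\mathbf X_{t\mathcal S}\gamma_t$. By Lemma A.2(b), (d) and (B.2),
$$\sum_t\|P_t\bar\nu L_t^{1/2}r_t\|^2+\sum_t\|P_tv_t(\nu')\|^2\ll\Theta^2,\tag{B.5}$$
and their pairwise inner products are $\ll\Theta^2$. By Lemma A.1 and Lemma A.2(c), (d), their squared norms sum to at least $c\Theta^2$. Multiplying (B.4) by $L_t^{1/2}$ and using (B.3), we conclude that $\Theta\le C(\|\eta\|+\|\delta\|)$.

*Step 3: the relevant equations.* Multiply (B.4) by $\mathbf X_{ta}^\top L_t$. Use $\|\mathbf X_{ta}\|_{op}^2\le Cm$, the bound on $w$, (B.5), and the off-diagonal block of the Gram bound in Lemma A.2(d). This gives
$$\sum_t\|\mathbf X_{ta}^\top(u_t-L_t\eta_t)\|^2\ll m(\|\eta\|^2+\|\delta\|^2).$$
By independence, $\sum_t\|\mathbf X_{ta}^\top(\tilde r_t-r_t)\|^2$ has conditional mean $d_0\|\tilde R-R\|^2=o_p(1)$. Therefore
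$$\sum_t\|\mathbf X_{ta}^\top\{\hat r_t-L_t(\mathbf e_t+\eta_t)\}\|^2=o_p(1)\,(1+m\|\eta\|^2+mh^2).\tag{B.6}$$

Let $L_t^\circ$ be $L_t$ with $\tau$ in place of $\tau_n$. We have $L_{\tau_n}\to L_\tau$ uniformly on compact subsets of $(-1,1)$. The interval estimates in the proof of Lemma A.1, together with (A.1), thus give
$$\sum_t\|(L_t-L_t^\circ)\mathbf e_t\|^2=o_p(1),\qquad\max_t\|(L_t-L_t^\circ)\mathbf X_{ta}\|^2=o_p(m).$$
So (B.6) also holds with $L_t^\circ$.

The rescaled $B^\circ$ minimizes $\sum_t\|(L_t^\circ)^{1/2}(\mathbf y_t-\mathbf X_{ta}\beta_t)\|^2+2c_n\sum_{j\le d_0}\|b_j\|$, where $c_n=h\lambda^*(L)/(2\Lambda)\to_p1$. This function is strongly convex with modulus at least $cm$. At $B_{0a}$ it has a subgradient of norm $O_p(1+m^{1/2}h)$.

Next, $\mathbf e_t+\eta_t=\mathbf y_t-\mathbf X_{ta}\hat\beta_{ta}$, and $\hat Rx_j$ is a subgradient of the norm at $\hat b_j$. Also $\|\eta\|\le\|\delta\|+Cm^{1/2}\|\hat B_a-B_{0a}\|$. By (B.6), the function has a subgradient at $\hat B_a$ of norm $o_p(1)(1+m^{1/2}h+m\|\hat B_a-B_{0a}\|)$. Strong convexity and the triangle inequality now give
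$$m\|B^\circ-B_{0a}\|=O_p(1+m^{1/2}h),\qquad m\|\hat B_a-B^\circ\|=o_p(1+m^{1/2}h).$$
Since $\Lambda^2/n\asymp m$, returning to the original units proves the theorem. ∎

## APPENDIX C: TECHNICAL DETAILS

*Proof of Lemma A.1.* Work in the original units. Fix $\theta>0$ and partition $[0,1]$ into intervals with lengths between $\theta h$ and $2\theta h$. By Bernstein's inequality and a union bound, the number of observations and the sum of $e_i^2$ in each interval are uniformly $1+o_p(1)$ times their expectations.

Each $L_{\tau'}$ is unimodal, bounded by 1, and supported on $[-1,1]$. Its upper and lower step approximations at mesh $O(\theta)$ therefore differ by $O(\theta)$ in integral. Write $l_{ti}=L_{\tau'}\{(Z_t-Z_i)/h\}$ and let $\theta\downarrow0$. Uniformly for $\tau'$ bounded away from zero,
$$\sum_{t,i}l_{ti}^2e_i^2\sim n^2h\mu_2\int L_{\tau'}^2,\qquad\sum_{t,i,i'}l_{ti'}l_{ti}^2e_i^2\sim n^3h^2\mu_3\int L_{\tau'}\int L_{\tau'}^2,$$
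$$\sum_{i,i'}e_i^2e_{i'}^2\Big(\sum_tl_{ti}l_{ti'}\Big)^2\sim n^4h^3\mu_4\int(L_{\tau'}*L_{\tau'})^2.$$
The function $\Lambda(\tau')/\tau'$ is continuous and decreases to zero, and the left side of (3) is strictly decreasing in $\tau$. Hence $\tau_n$ exists and tends to $\tau$. At $\tau'=\tau_n$, the three sums equal $\Lambda^2$, $\Lambda^2M$, and $\Lambda^4\omega^2/2$. This gives the stated limits. The remaining bounds follow from the same interval estimates, because $L_{\tau_n}\ge c$ on $[-1/2,1/2]$.

Finally, sort the $Z_t$. Take residue classes modulo an integer of order $m$ that exceeds the number of observations in every interval of length $2h$. Windows within a class are then disjoint. ∎

*Proof of Lemma A.2.* For (a) and (b), first let $\nu=1_J$ with $J\ne\emptyset$. In (a), take $\mathcal S=\emptyset$ and let $\chi_t=\|E_t(1_J)\|_{op}$. In (b), let $\chi_t$ be the operator norm of $E_t(1_J)$ compressed to the span of $r_t$ and the columns of $L_t\mathbf X_{t\mathcal S}$, so that $\|P_tv_t(1_J)\|\le Cn^{-1/2}\chi_t$. The dimension involved is at most $k=Cm$ in (a) and $k=3g+1$ in (b).

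Fix a class of disjoint windows and condition on the columns in $\mathcal S$. By (A.2),
$$\chi_t\le C[\{|J|(k+u_t)\}^{1/2}+k+u_t],$$
where the $u_t\geq0$ are independent within the class and $P(u_t>u)\le2e^{-u}$. For $u_t'=(u_t-\log n)_+$, we have $Ee^{u_t'/2}\le1+2/n$. Markov's inequality and a union bound over the classes, $J$, and $\mathcal S$ give $\sum u_t'\le C\ell(|J|+|\mathcal S|)$ in every class. Hence $\chi_t\lesssim k+(k|J|)^{1/2}+\chi_t'$, where $(\chi_t')$ has Euclidean norm $\lesssim|J|+k$ in each class. There are at most $Cm$ classes, so for $p\ge2$,
$$\Big(n^{-1}\sum_t\chi_t^p\Big)^{1/p}\lesssim k+(k|J|)^{1/2}+h^{1/p}|J|.$$
To pass to general $\nu$, use the triangle inequality with
$$\nu=\int_0^{\|\nu\|_\infty}(1_{\{\nu>y\}}-1_{\{\nu<-y\}})\,dy,\qquad\int_0^\infty\#\{j:|\nu_j|>y\}^{1/2}dy\le C\ell^{1/2}\|\nu\|.\tag{C.1}$$

For the first bound in (d), apply (A.1) with $u=Cg\ell$ on a $1/4$-net of the unit sphere of each $\mathbb R^{\mathcal S}$. The second follows from the first and $|x_{jt}^\top L_tr_t|\lesssim\|r_t\|$. For the third, the coefficient of $\nu_j$ is a centered quadratic form in $x_j$ whose matrix has Frobenius norm at most $\|R\|_{op}\le Ch^{1/2}$.

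For (c), we use the decoupling method for matrices with independent columns (Vershynin 2012). Let $v(\nu)$ be the band matrix with rows $v_t(\nu)$. By (A.1) and (A.3),
$$\sum_t(r_t^\top x_{jt})^2x_{jt}^\top L_tx_{jt}=(1+\epsilon)\sum_t(r_t^\top x_{jt})^2\operatorname{tr}L_t=(1+\epsilon)M.$$
Centering changes the square root of this sum by at most 1. Thus $\|v(1_{\{j\}})\|^2=(1+\epsilon)M$ for all $j$.

Next, $\|v(1_J)\|\lesssim(m|J|)^{1/2}+h^{1/2}|J|$ for all $J$. For $|J|\ge m$, this is (a) with $p=2$. For $|J|<m$, it follows from $\|Rx_j\|\le2$ and $\|\mathbf X_{tJ}\|_{op}^2\lesssim m$, the latter by (a) with $p=\infty$.

Let $J,J'$ be disjoint with $|J|\ge|J'|$. Given the columns in $J'$, the inner product $\langle v(1_J),v(1_{J'})\rangle$ is a sum of $|J|$ independent centered quadratic forms. Each has a matrix of Frobenius norm at most $Ch^{1/2}\|v(1_{J'})\|$. By (A.1) with $u=C\ell|J|$ and a union bound, its absolute value is $\lesssim h^{1/2}|J|\,\|v(1_{J'})\|$.

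The off-diagonal part of $\|v(\nu)\|^2$ is four times the average of $\langle v(\nu1_J),v(\nu1_{J^c})\rangle$ over all subsets $J$. Applying (C.1) in both arguments bounds its absolute value by
$$\ell^C\{(hm)^{1/2}\|\nu\|\|\nu\|_1+h\|\nu\|_1^2\}.$$
Since $h\ll\varrho$, part (c) follows. ∎

*Proof of Lemma A.3.* In an eigenbasis of $R^\top R$, we have $\zeta_1=\sum_i\vartheta_i(G_i^2-1)$ with iid standard normal $G_i$ and $0\le\vartheta_i\le Ch^{1/2}$. For $k\geq3$, its $k$th cumulant is at most $k!\Delta^{2-k}$ with $\Delta=ch^{-1/2}$. For standardized variables obeying this cumulant bound, $P(\zeta_1>y)/\psi_0(y)\to1$ uniformly for $0\le y=o(\Delta^{1/3})$, and likewise for $-\zeta_1$ (Saulis and Statulevičius 1991, Lemma 2.3). The tail ratio thus tends to 1 uniformly for $y\le\ell$. For $y\ge\ell$, (A.1) gives $P(\zeta_1>y)\le2e^{-c\ell y}$. Integration yields
$$E(\zeta_1-x)_+^k\sim\psi_k(x)\quad\text{uniformly for }x\le2\ell^{1/2},\ 0\le k\le4,\tag{C.2}$$
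where the zeroth power denotes the indicator of $\zeta_1>x$.

We have $\psi_k(x)\sim k!\psi_0(x)x^{-k}$ as $x\to\infty$, and $\psi_k(x)\sim|x|^k$ as $x\to-\infty$. Consequently $|(\log\psi_k)'|\le C|(\log\psi_1)'|$ and $\psi_{2k}\psi_0\le C\psi_k^2$. By (C.2), $\xi_n\le2\ell^{1/2}$ and $\psi_1(\xi_n)\sim\psi_1(\xi)$, so $\psi_k(\xi_n)\sim\psi_k(\xi)$. The same expansions give $\psi_0\{x+\theta\psi_2(x)/\psi_1(x)\}\ge(1-C\theta)\psi_0(x)$ for small $\theta$.

Since $\varrho\asymp\omega(1+N/d)$ and $m/\varrho\asymp\min(d,N)$, these facts prove the assertions about $\xi_n$, $\bar\pi$, $d\psi_0(\xi)$, and the tail probability. The bound on $\|\pi^*\|_\infty$ follows from $\max_j\zeta_j\lesssim1$. The counts and $\|\pi^*\|^2$ have relative variance at most $C/\{d\psi_0(\xi)\}$, and $\operatorname{var}\|\pi^*\|_1\lesssim\varrho/m$. Chebyshev's inequality gives the corresponding claims.

It remains to bound $D_t(\pi^*)$. Let $\phi=(\zeta_1-\xi_n)_+^k$ with $k\le2$, so that $E\phi^2\le Cd(E\phi)^2$. Let $W$ be $G_i^2$ or $\|x_{1t}\|^2(u^\top x_{1t})^2/m$, where $\|u\|=1$. Truncating $W$ at $\ell^C$ and applying the Cauchy–Schwarz inequality to the remainder gives
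$$E(\phi W)\lesssim E\phi.\tag{C.3}$$

By sign symmetry, $dE(\pi_1^*x_1x_1^\top)-I$ is diagonal in the above eigenbasis. By Gaussian integration by parts, its entries are
$$2\vartheta_i(d/N_n)E[1\{\zeta_1>\xi_n\}G_i^2]\lesssim h^{1/2}.$$
Thus $\|ED_t(\pi^*)\|_{op}\lesssim h^{1/2}$.

Independent centered symmetric matrices $\Xi_j$ of dimension $p\ge2$ satisfy (Tropp 2016, Theorem I)
$$E\Big\|\sum_j\Xi_j\Big\|_{op}^2\le C\log p\,\Big\|\sum_jE\Xi_j^2\Big\|_{op}+C\log^2p\;E\max_j\|\Xi_j\|_{op}^2.$$
Take $\Xi_j$ to be the centered block diagonal matrix with blocks $\pi_j^*x_{jt}x_{jt}^\top$, $1\le t\le n$, so that $p\le n^2$. By (C.3), the first term is $\lesssim md\,E\pi_1^{*2}\lesssim\varrho$. By the tail bounds (A.1), the second is $\lesssim\varrho^2$. Markov's inequality now gives $\max_t\|D_t(\pi^*)\|_{op}\lesssim\varrho^{1/2}$. ∎
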